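\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sym}{\mathrm{sym}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\gap}{gap}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A complete stopping criterion for the LAROS problem in every rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LAROS problem looks for a large approximately rank-one submatrix by minimizing a weighted sum of the nuclear norm and the $\ell_1$-norm. Doan, Toh and Vavasis gave a sufficient condition under which an approximate solution certifies the support of a rank-one optimal solution. We give a stopping criterion that certifies uniqueness, the exact rank and the sign of every entry, for solutions of any rank. It can be met if and only if these properties are stable under small changes of the data, which is true for almost all data. For rank at most two, the accuracy it needs is polynomial in the distance to instability. An example shows that this bound fails at rank three.
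\end{abstract}

\section{Introduction}

When the columns of $A\in\R^{m\times n}$ are images, a feature shared by several of them appears as a nearly rank-one submatrix. To locate such a submatrix, Doan and Vavasis \cite{DV} introduced the convex LAROS problem
\begin{equation}\label{eq:laros}
\min\ f(X):=\norm X_*+\theta\norm X_1\quad\text{s.t.}\quad\ip AX=1,
\end{equation}
where $\theta>0$ and $A\ne0$. The feature is read from the support of the optimal solution, and the rank tells whether a single feature has been found. An iterative method only approximates this solution, and neither rank nor support is continuous. We study when the method can be stopped with a proof that both are correct.

We write $\norm\cdot$ for the Frobenius or Euclidean norm and $\norm\cdot_2$ for the operator norm. The norms $\norm\cdot_1$ and $\norm\cdot_\infty$ are entrywise, and $c,C$ denote positive absolute constants. With $\Lambda=(1+\theta)\sqrt{mn}$ we have $\norm X\le f(X)\le\Lambda\norm X$. The dual norm of $f$ is \cite[Proposition 4]{DV}
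\begin{equation}\label{eq:dual}
f^\circ(B)=\min_Z\max\{\norm{B-\theta Z}_2,\norm Z_\infty\}\le\norm B_2 .
\end{equation}
We rescale the optimal solutions of \eqref{eq:laros} and call $X$ a \emph{solution for $A$} if $f(X)=1$ and $\ip AX=f^\circ(A)$. The accuracy of $Y\neq0$ is measured by $\gap(Y)=1-\ip AY/(f^\circ(A)f(Y))$.

\subsection*{Stopping Criteria}

Doan, Toh and Vavasis \cite[Proposition 1]{DTV} start from an approximate zero of a Newton system for two singular vectors. They show that multipliers with enough slack certify a nonnegative rank-one solution with the guessed support. Their condition is only shown to be sufficient, and it does not apply in higher rank.

The theory of active manifolds \cite{Lewis,DL} explains why algorithms eventually find the right structure, and such manifolds exist for generic semialgebraic convex problems \cite{BDL}. These results do not tell when identification has happened. Moreover, the sum rule in \cite{Lewis} assumes transversality, which fails for the rank and support constraints as soon as $X$ has a zero row and rank less than $n$. For degenerate semidefinite programs, Kolmogorov, Naldi and Zapata \cite{KNZ} turn an approximate solution into a polynomial system, which they solve by exact algebraic methods.

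The \emph{pattern} of $X$ is the pair $(\rank X,\sgn X)$. Let $\rho(A)\in[0,1]$ be the largest $\rho$ such that all $B$ with $f^\circ(B-A)<\rho f^\circ(A)$ have unique solutions with a common pattern. This is an analogue of the distance to a change of optimal basis in linear programming \cite{CC}.

\begin{theorem}\label{thm:main}
The test in Section~\ref{sec:test}, applied to an approximate solution $Y$ with a precision of $b$ bits, has the following properties.
\begin{enumerate}
\item[(a)] If it accepts, then the solution for $A$ is unique and has the pattern that the test reports. Moreover, $\rho(A)>0$.
\item[(b)] If $\rho(A)>0$, it accepts whenever $\gap(Y)$ and $2^{-b}$ are small enough. For each $\theta$, this covers an open set of matrices $A$ of full measure.
\item[(c)] If $\rho(A)>0$ and the solution has rank at most two, it accepts whenever
\[
\max\{\gap(Y),2^{-b}\}\le\left(\frac{\rho(A)}{mn(\theta+1/\theta)}\right)^{C}.
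\]
\item[(d)] For rational $A,\theta,Y$, the number of arithmetic operations and comparisons is polynomial in $b$ and the input length. Restricted to ranks one and two, the test runs in polynomial time.
\end{enumerate}
\end{theorem}

Thus any convergent method, including the proximal point algorithms of \cite{DTV}, stops with a certificate on every stable instance if $b$ is allowed to grow. No transversality, strict complementarity or second-order condition is assumed. For rank three and higher, the operations in (d) may involve exponentially long numbers, and Section~\ref{sec:example} shows that (c) is false. We have not optimized constants or run numerical experiments.

\section{Sparse Structure of Optimal Solutions of Any Rank}

Fix $r\ge1$ and a nonzero $S\in\{0,\pm1\}^{m\times n}$. Let $\cM$ be the set of matrices with pattern $(r,S)$. Let $\Omega$ be the set of zero positions of $S$, and let $H_\Omega$ be $H$ with all entries outside $\Omega$ set to zero.

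Let $X$ be any matrix of rank $r$, with compact singular value decomposition $U\Sigma V^T$. Its \emph{polar factor} is $\Pi=UV^T$, and its \emph{balanced factors} are $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$. Put
\[
G_X=\Pi+\theta S,\qquad
\mu(X)=\min\Big\{\sigma_r(X),\min_{(i,j)\notin\Omega}S_{ij}X_{ij}\Big\},
\]
\[
H_\perp=(I-UU^T)H(I-VV^T),\qquad H_\sym=\tfrac12(UU^THVV^T+\Pi H^T\Pi).
\]
Here $H_\sym$ is the orthogonal projection of $H$ onto $\{UMV^T:M=M^T\}$. The criterion uses two linear maps,
\[
L_XH=(H_\perp,\theta H_\Omega),\qquad K_XH=(H-H_\sym,\theta H_\Omega,\ip{G_X}H).
\]
For $X\in\cM$, injectivity of $K_X$ is the extreme point condition of \cite[Theorem 3.2]{DVW}. We also use
\begin{equation}\label{eq:d}
d_X(Y):=f(Y)-\ip{G_X}Y\ge(\norm Y_*-\ip\Pi Y)+\theta\norm{Y_\Omega}_1\ge0.
\end{equation}
For $X\in\cM$, the usual subdifferential formulas give the directional derivative
\begin{equation}\label{eq:der}
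f'(X;H)=\ip{G_X}H+\ell_X(H),\qquad \ell_X(H)=\norm{H_\perp}_*+\theta\norm{H_\Omega}_1,
\end{equation}
and $\norm{L_XH}\le\ell_X(H)\le\sqrt{2mn}\,\norm{L_XH}$.

The first lemma collects elementary estimates. The bound on polar factors is known; see \cite{LS}.

\begin{lemma}\label{lem:basic}
Let $X,X'$ have rank $r$ and polar factors $\Pi,\Pi'$.
\begin{enumerate}
\item[(a)] With $e=\norm{\Pi-\Pi'}$, we have $e\le2\norm{X-X'}/\sigma_r(X)$, $\norm{L_X-L_{X'}}_2\le2e$ and $\norm{K_X-K_{X'}}_2\le3e$.
\item[(b)] If $X\in\cM$ and $\norm H<\mu(X)$, then $f(X+H)\le f(X)+f'(X;H)+\norm H^2/\sigma_r(X)$.
\item[(c)] If $f(X)=f(Y)=1$ and $d_X(X),d_X(Y)\le\eta\le2/5$, then $\norm{K_X(Y-X)}\le2\sqrt\eta$.
\item[(d)] If all solutions for $A$ lie in $\cM$, then the solution is unique.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\begin{equation}\label{eq:polar}
\ip{\Pi-\Pi'}X=\sum_i\sigma_i(1-u_i^T\Pi'v_i)\ge\tfrac12\sigma_r(X)\norm{\Pi-\Pi'}^2 .
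\end{equation}
Since $\ip{\Pi-\Pi'}{X'}\le0$, the first bound follows. The projectors $UU^T$ and $U'U'^T$ have equal rank, so $\norm{UU^T-U'U'^T}_2=\norm{(I-U'U'^T)\Pi}_2\le e$. The same holds for $V$, and the other two bounds follow from the definitions.

(b) Put $P_1=HV\Sigma^{-1/2}$ and $Q_1=(I-VV^T)H^TU\Sigma^{-1/2}$. Then
\[
X+H=(P+P_1)(Q+Q_1)^T-P_1Q_1^T+H_\perp .
\]
Also $\ip P{P_1}=\ip\Pi H$, $\ip Q{Q_1}=0$ and $\norm{P_1}^2+\norm{Q_1}^2\le\norm H^2/\sigma_r$. Applying $\norm{B_1B_2^T}_*\le\frac12(\norm{B_1}^2+\norm{B_2}^2)$ to both products gives
\[
\norm{X+H}_*\le\norm X_*+\ip\Pi H+\norm{H_\perp}_*+\norm H^2/\sigma_r .
\]
The first-order expansion of the $\ell_1$-norm is exact, because no sign outside $\Omega$ changes.

(c) For unit vectors $p,q$ and $w=V^Tq$,
\[
pq^T-Uww^TV^T=p(q-Vw)^T+(p-Uw)(Vw)^T .
\]
The two terms are orthogonal, so the squared norm is at most $2(1-p^T\Pi q)$. Sum over the singular triples of $Y$ and apply the Cauchy--Schwarz inequality to get
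\[
\norm{Y-Y_\sym}^2\le2\norm Y_*(\norm Y_*-\ip\Pi Y)\le2\eta .
\]
We have $X=X_\sym$, and by \eqref{eq:d} the last two components of $K_X(Y-X)$ have norms at most $2\eta$ and $\eta$. Finally, $2\eta+5\eta^2\le4\eta$.

(d) Otherwise the compact convex solution set contains a maximal segment $[X_1,X_2]$ with $X_1\ne X_2$. Both summands of $f$ are affine on it. The polar factor $\Pi=UV^T$ of the midpoint therefore satisfies $\ip\Pi{X_i}=\norm{X_i}_*$, and by \eqref{eq:polar} it is the polar factor of $X_i$. So $X_i=UM_iV^T$ with $M_i$ positive definite. Then $f=\ip{\Pi+\theta S}\cdot$ on a slightly longer segment, which also consists of solutions. This is a contradiction.
\end{proof}

Locally, $\cM$ is defined by analytic equations: the entries in $\Omega$ vanish, and so does the Schur complement of a nonsingular $r\times r$ submatrix. The derivative of these equations at $X\in\cM$ has kernel $\ker L_X$.

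We call $X\in\cM$ \emph{$k$-regular} if $\rank L_X=k$ and $\cM$ is an analytic submanifold of codimension $k$ near $X$. The tangent space is then $\ker L_X$. This is the condition of clean intersection, and it allows dependent equations. The $k$-regular points form an open subset of $\cM$ that is invariant under positive scaling.

\begin{lemma}\label{lem:reg}
Let $X\in\cM$ and $\rank L_X\ge k$. Suppose that every neighborhood of $X$ in $\cM$ contains a nonempty smooth submanifold of $\R^{m\times n}$ of codimension $k$. Then $X$ is $k$-regular.
\end{lemma}

\begin{proof}
Choose $k$ of the equations with independent gradients at $X$. Near $X$ they define a connected analytic manifold of codimension $k$ that contains $\cM$. By hypothesis, the other equations vanish on a nonempty open subset of this manifold, and hence on all of it. So it coincides with $\cM$ near $X$. Its tangent space lies in $\ker L_X$, which gives $\rank L_X\le k$.
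\end{proof}

We can now state the criterion.

\begin{proposition}\label{prop:sound}
Let $X$ have rank $r$, with $f(X)=1$ and $\lambda=1/\ip AX>0$. Let $k\ge0$ and $0<\delta\le1/2$. Let $\mu,\nu,\gamma\in(0,1]$ be lower bounds for $\mu(X)$, for the $k$th largest singular value of $L_X$ (if $k>0$), and for the smallest singular value of $K_X$, respectively. Put
\[
h=\delta\nu\mu/50,\qquad\epsilon=\delta\gamma^2h^2/4 .
\]
Suppose that
\begin{enumerate}
\item[(i)] $f^\circ(\lambda A-\delta G_X)<1-\delta+\epsilon$, and
\item[(ii)] some $k$-regular point of $\cM$ lies within distance $h$ of $X$.
\end{enumerate}
Then $A$ has a unique solution $X^*$, which lies in $\cM$ and satisfies $\norm{X^*-X}\le h$. Moreover, $\rho(A)>0$.
\end{proposition}

\begin{remark}
This covers every instance certified by \cite[Proposition 1]{DTV} with singular vectors that are positive on the guessed support. The proof there rounds $8/\sqrt3$ up to $5$, so its exact multipliers satisfy their bounds strictly, except possibly $V_{22}$. Moving a small part of $\theta V_{22}$ into $W_{22}$ makes that bound strict too. Then $f^\circ(\lambda A-\delta G_X)\le1-\delta$ at $X=X^*$ for small $\delta$. In rank one, $K_X$ is injective, and (ii) holds by Lemma~\ref{lem:round} below.
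\end{remark}

\begin{proof}
Write $G=G_X$, $d=d_X$ and $F(Y)=f(Y)-\ip AY/f^\circ(A)\ge0$. By (i),
\[
f(Y)-\lambda\ip AY\ge\delta d(Y)-\epsilon f(Y)\quad\text{for all }Y.
\]
In particular $d(X)\le\epsilon/\delta$. We also obtain
\begin{equation}\label{eq:growth}
F(Y)\ge\delta d(Y)-\epsilon f(Y)=(\delta-\epsilon)d(Y)-\epsilon\ip GY .
\end{equation}
If $\ip AY\ge0$, this follows from $\lambda\ge1/f^\circ(A)$. Otherwise it follows from $F(Y)\ge f(Y)\ge d(Y)/2$. Let $X^*$ be any solution. Then $d(X^*)\le\epsilon/\delta$, and Lemma~\ref{lem:basic}(c) gives $\norm{X^*-X}\le h$.

Note that $h\le\nu\mu/100$. Every matrix $X'$ of rank at most $r$ within distance $4h$ of $X$ has $\mu(X')>\mu/2$. By Lemma~\ref{lem:basic}(a), the $k$th singular value of $L_{X'}$ is at least $\nu-16h/\mu\ge\nu/2$. Lemma~\ref{lem:reg} now shows that the $k$-regular points in this closed ball form a compact set. Let $X'$ be a point of this set nearest to $X^*$, and put $D=X^*-X'$. By (ii), $\norm D\le2h$ and $\norm{X'-X}\le3h$. So $X'$ is interior to the ball, and $D\perp\ker L_{X'}$.

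Suppose that $D\ne0$. Choose $t\ge1$ so that $H=tD$ has norm $2h$, and put $Y=X'+H$. By convexity, $F(X')+F'(X';D)\le F(X^*)=0$. Since $F(X')\ge0$, it follows that $F(X')+F'(X';H)\le0$. Lemma~\ref{lem:basic}(b) then gives
\[
F(Y)\le8h^2/\mu=0.16\,\delta\nu h .
\]
On the other hand, convexity of $d$, together with \eqref{eq:der} and Lemma~\ref{lem:basic}(a), gives
\[
d(Y)\ge d(X')+\ip{G_{X'}-G}H+\norm{L_{X'}H}\ge\nu h-12h^2/\mu\ge0.88\,\nu h .
\]
Also $\mu\norm G\le\mu(r+\theta\norm S_1)\le f(X)=1$, so $\ip GY\le1+5h/\mu\le2$. Since $\epsilon\le\delta/2$ and $2\epsilon\le0.005\,\delta\nu h$, inequality \eqref{eq:growth} yields $F(Y)\ge0.43\,\delta\nu h$. This is a contradiction.

Hence every solution lies in $\cM$, and Lemma~\ref{lem:basic}(d) gives uniqueness. The hypotheses persist when $A$ is perturbed and $X$ is kept fixed, so $\rho(A)>0$.
\end{proof}

\section{Completeness of the Criterion}

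We next show that stability alone supplies everything that Proposition~\ref{prop:sound} asks for. When an identifiable set is known to be a manifold, strict complementarity follows from the work of Drusvyatskiy and Lewis \cite{DL}. Here regularity must be proved as well, and we need explicit constants. We use standard facts on the dimension of semialgebraic sets \cite[Chapter 5]{BPR}.

\begin{proposition}\label{prop:complete}
Let $f^\circ(A)=1$ and $\rho=\rho(A)>0$. Let $X^*$ be the solution, $(r,S)$ its pattern, and $k=\rank L_{X^*}$. Then
\begin{enumerate}
\item[(a)] $X^*$ is $k$-regular;
\item[(b)] $f^\circ(A-\delta G_{X^*})=1-\delta$ for $0<\delta\le\rho/4$;
\item[(c)] the nonzero singular values of $L_{X^*}$ are at least $\rho/\sqrt{2mn}$;
\item[(d)] $K_{X^*}$ is injective.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cB=\{B:f^\circ(B-A)<\rho\}$, and let $x:\cB\to\cM$ be the solution map. It is semialgebraic, and it is continuous by uniqueness and compactness. For $X\in\cM$ put
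\[
E_X=\R G_X+(\ker L_X)^\perp .
\]
This space has dimension $\rank L_X+1$, because $X\in\ker L_X$ and $\ip{G_X}X>0$. By \eqref{eq:der}, $\partial f(X)\subset G_X+(\ker L_X)^\perp$. Therefore $B\in E_{x(B)}$ for all $B\in\cB$.

We first claim that
\begin{equation}\label{eq:fiber}
x^{-1}(X)=\cB\cap E_X\quad\text{whenever $X\in x(\cB)$ is $j$-regular for some $j$.}
\end{equation}
The $j$-regular points $Y$ with $f(Y)=1$ form a topological manifold of dimension $mn-j-1$, on which $E_Y$ varies continuously. So the pairs $(Y,B)$ with $B\in E_Y$ form a manifold of dimension $mn$. Near any point of $x^{-1}(X)$, the map $B\mapsto(x(B),B)$ is a continuous injection into this manifold. By invariance of domain it is open. Hence $x^{-1}(X)$ is open in the convex set $\cB\cap E_X$. It is also closed and nonempty, which proves \eqref{eq:fiber}.

Next, $x(B)$ is regular for a dense set of $B$. Indeed, every open subset of $\cB$ contains a ball on which $\rank L_{x(B)}$ is a constant $j$. On this ball the fibers of $x$ have dimension at most $j+1$, so the image has dimension at least $mn-j-1$. The positive multiples of the image therefore contain a smooth submanifold of codimension $j$. Its points are $j$-regular by Lemma~\ref{lem:reg}.

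Now choose $A_i\to A$ such that the points $X_i=x(A_i)$ are $j$-regular for a common $j$ and the spaces $E_{X_i}$ converge to a space $E$. Then $\dim E=j+1$ and $A\in E$. By \eqref{eq:fiber} and continuity, $x=X^*$ on $\cB\cap E$. Hence $E\subset E_{X^*}$, and so $k\ge j$. Lemma~\ref{lem:reg} shows that $X^*$ is $j$-regular. This proves (a).

Write $G=G_{X^*}$ and $L=L_{X^*}$. If $H\perp\ker L$, then $\ip{A+H}{X^*}=1$. So \eqref{eq:fiber} gives
\begin{equation}\label{eq:ball}
A+H\in\partial f(X^*)\quad\text{whenever }H\perp\ker L\text{ and }f^\circ(H)<\rho .
\end{equation}
For (b), take $H=\delta(A-G)/(1-\delta)$. Then $f^\circ(H)\le8\delta/3<\rho$ and $A+H=(A-\delta G)/(1-\delta)$.

For (c), let $H\perp\ker L$, $\norm H=1$ and $0<s<\rho$. By \eqref{eq:ball},
\[
2s=\ip{A+sH}H+\ip{A-sH}{-H}\le f'(X^*;H)+f'(X^*;-H)\le2\sqrt{2mn}\,\norm{LH}.
\]

For (d), let $K_{X^*}H=0$. Then $H\in\ker L$, so $\ip AH=\ip GH=0$. For small $t$, the matrix $X^*+tH$ has the same signs and polar factor as $X^*$, so $f(X^*+tH)=\ip G{X^*+tH}=1$. It is therefore a solution, and $H=0$.
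\end{proof}

\section{Optimal Solutions of Rank at Most Two}

Throughout this section $r\le2$ and $\cM\ne\emptyset$. Let $p_i$ and $q_j$ be the rows of the balanced factors of $X$, so that $X_{ij}=\ip{p_i}{q_j}$. Call a row or column \emph{active} if it is nonzero in $S$. Let $\Gamma$ be the bipartite graph on the active rows and columns whose edges are the pairs in $\Omega$. For $r=1$ it has no edges.

To \emph{round} $X$, first set the inactive vectors to zero. If $r=2$, also choose one vector in each component of $\Gamma$. Project the vectors on its side of the component onto its span, and those on the other side onto the perpendicular line. The product $\widehat X$ of the new factors has rank at most $r$ and vanishes on $\Omega$.

\begin{lemma}\label{lem:round}
\begin{enumerate}
\item[(a)] Every point of $\cM$ is $k$-regular, with $k$ depending only on $(r,S)$.
\item[(b)] If $X$ has rank $r$, $\norm X_*\le1$ and $\mu(X)\ge\mu>0$, then $\norm{\widehat X-X}\le2(m+n)\norm{X_\Omega}/\mu^2$.
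\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $X\in\cM$, exactly the active vectors are nonzero. The elements of $\ker L_X$ are the matrices $\dot PQ^T+P\dot Q^T$ that vanish on $\Omega$. Vanishing on $\Omega$ means that the inactive vectors have zero velocity and that adjacent vectors have equal angular velocity. All such velocities arise by scaling the active vectors and, for $r=2$, rotating each component rigidly. Small motions of this kind stay in $\cM$. So $\cM$ contains a submanifold through $X$ with tangent space $\ker L_X$, and Lemma~\ref{lem:reg} applies. The dimension of $\ker L_X$ is the number of scalings and rotations minus $r^2$.

(b) Put $\tau=\norm{X_\Omega}$. We have $\norm P,\norm Q\le1$, and the active vectors have length at least $\mu$. The inactive part of each factor has norm at most $\tau/\sqrt\mu$. On an edge, the sine of the angle between $p_i$ and the line $q_j^\perp$ is at most $\tau/\mu^2$. These sines are subadditive along paths. Hence each factor changes by at most $(m+n)\tau/\mu^2$, and its norm does not increase.
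\end{proof}

The next lemma moves an optimality certificate to another matrix. Let $A$ and $\rho$ be as in Proposition~\ref{prop:complete}, and let $X=X^*$ have polar factor $\Pi$. We call $Y\ne0$ \emph{admissible} if $Y_\Omega=0$ and $\ip{\Pi'}Y=\norm Y_*$ for some partial isometry $\Pi'$ of rank $r$ with $\norm{\Pi'-\Pi}<\rho/3$. Such a $Y$ has rank at most $r$.

\begin{lemma}\label{lem:move}
If $Y$ is admissible and $\norm Y_1=\ip SY$, then $Y\in\cM$, and $Y/f(Y)$ is the solution for some $A'$ with $\rho(A')\ge\rho-3\norm{\Pi'-\Pi}$. Consequently, a continuous path of admissible matrices through $X$ stays in $\cM$.
\end{lemma}

\begin{proof}
Write $A=\Pi+W+\theta Z$, where $W=W_\perp$, $\norm W_2\le1$, $\norm Z_\infty\le1$, and $Z=S$ outside $\Omega$. Put
\[
W'=(I-\Pi'\Pi'^T)W(I-\Pi'^T\Pi'),\qquad A'=\Pi'+W'+\theta Z .
\]
Since $\norm{\Pi'\pm W'}_2\le1$, we have $\ip{W'}Y=0$ and $f^\circ(A')\le1$. Thus $\ip{A'}Y=f(Y)$ and $f^\circ(A')=1$. As in Lemma~\ref{lem:basic}(a), $\norm{A'-A}_2\le3\norm{\Pi'-\Pi}<\rho$. The first assertion now follows from the definition of $\rho$. Along a path, membership in $\cM$ is an open condition, and the first assertion shows that it is closed.
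\end{proof}

\begin{proposition}\label{prop:two}
In Proposition~\ref{prop:complete}, suppose that $r\le2$. Then $\mu(X^*)$ and the smallest singular value of $K_{X^*}$ are at least $\big(\rho/(mn(\theta+1/\theta))\big)^C$.
\end{proposition}

\begin{proof}
We start with the singular values of $X=X^*$. Clearly $\sigma_1\ge1/(2\Lambda)$. For $r=2$ write $X=\sigma_1(uv^T+\eta\bar u\bar v^T)$ with $\eta=\sigma_2/\sigma_1$. Suppose that $\eta\le c\rho^2$ with $c$ small.

For $t\in[0,1]$, obtain $u^t$ from $u$ by multiplying by $t$ the entries with $|u_i|\le\sqrt\eta\,|\bar u_i|$. Obtain $v^t$ from $v$ in the same way, using the strict inequality $|v_j|<\sqrt\eta\,|\bar v_j|$. Put
\[
Y_t=\sigma_1\big(u^t(v^t)^T+t\eta\bar u\bar v^T\big).
\]
For $(i,j)\in\Omega$ we have $u_iv_j=-\eta\bar u_i\bar v_j$. Either both sides vanish, or exactly one of $u_i,v_j$ is multiplied by $t$. So $Y_t$ vanishes on $\Omega$.

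We have $\norm{u^t-u},\norm{v^t-v}\le\sqrt\eta$. For $t>0$, the leading singular vectors of $Y_t$ can therefore be chosen within $O(\sqrt\eta)$ of $u,v$. Its column and row spaces are spanned by $u^t,\bar u$ and by $v^t,\bar v$. So its second singular vectors are within $O(\sqrt\eta)$ of $\pm\bar u,\pm\bar v$. The two signs agree, because
\[
\det(U^TY_tV)=\sigma_1^2t\eta\ip u{u^t}\ip v{v^t}>0 .
\]
Hence the polar factor of $Y_t$ is within $O(\sqrt\eta)$ of $\Pi$, uniformly in $t>0$. Using a limit point of these factors for $t=0$, we see that the whole path is admissible. But $Y_1=X$ and $Y_0$ has rank one, contrary to Lemma~\ref{lem:move}. Thus $\sigma_r\ge c\rho^2/\Lambda$ for both values of $r$.

We turn to the entries. Put $s=\rho\sigma_r/6$. By Lemma~\ref{lem:basic}(a), a matrix of rank at most $r$ that vanishes on $\Omega$ is admissible if its distance to $X$ is less than $s$. Shrinking an active row or column of $X$ to zero leaves $\cM$, so each has norm at least $s$. Hence all active $p_i,q_j$ have length at least $s$. For $r=1$, the nonzero entries are then at least $s^2$ in absolute value.

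For $r=2$ and $X_{ij}\ne0$, write $|X_{ij}|=\norm{p_i}\norm{q_j}\sin\alpha$ with $0<\alpha\le\pi/2$. The vertices $i,j$ lie in different components of $\Gamma$. Rotating the component of $i$ through the angle $\alpha$ makes this entry zero and moves $X$ by at most $2\alpha$. So $\alpha\ge s/2$ and $|X_{ij}|\ge s^3/\pi$. Altogether,
\begin{equation}\label{eq:mu}
\mu(X)\ge\mu_0(\rho):=c\rho^9/\Lambda^3 .
\end{equation}

Finally, let $\norm H=1$ and $\norm{K_XH}=\gamma$. We may assume that $\gamma\le1/(6\Lambda)$. Put $G=G_X$ and $H_1=H_\sym-\ip G{H_\sym}X$. Since $\norm G\le\Lambda$,
\[
\norm{H_1-H}\le3\Lambda\gamma\le\tfrac12,\qquad\ip G{H_1}=0,\qquad\norm{(H_1)_\Omega}\le(1+1/\theta)\gamma .
\]
Follow $X_t=X+tH_1$ for $t\ge0$. As long as $\mu(X_t)$ stays positive, the polar factor is $\Pi$ and $\norm{X_t}_*\le\ip G{X_t}=1$, which forces $t\le4$. With $\mu_1=\mu_0(\rho/2)$, there is thus a first $t\le4$ at which $\mu(X_t)=\mu_1/2$. Round this $X_t$ to $Y$. By Lemma~\ref{lem:round}(b),
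\[
\norm{Y-X_t}\le e:=32(m+n)(1+1/\theta)\gamma/\mu_1^2 .
\]
Suppose that $e\le\rho\mu_1/(24\Lambda)$. Then $Y\in\cM$, its polar factor is within $\rho/6$ of $\Pi$, and $f(Y)\ge\ip GY\ge23/24$. It follows that $\mu(Y/f(Y))<\mu_1$. By Lemma~\ref{lem:move}, however, $Y/f(Y)$ is the solution for some $A'$ with $\rho(A')\ge\rho/2$. This contradicts \eqref{eq:mu} for $A'$. So $e>\rho\mu_1/(24\Lambda)$, which is the required bound on $\gamma$.
\end{proof}

\section{Implementation Issues}

\subsection{Verifying regularity}

For $r\le2$, condition (ii) is verified by rounding. In higher rank we solve an independent subset of the equations and prove that the remaining ones follow. We borrow the rapidly decreasing test point from the witness theorem in \cite{BCSS}, and the combination of Newton's method with a separation bound from \cite{ABKM}.

We use quantifier elimination in the following form \cite[Theorem 14.16]{BPR}. Consider an existential formula over $\R$ in $O(N)$ variables, with polynomials of degree at most four and integer coefficients of at most $t$ bits. It has a quantifier-free equivalent whose polynomials have degree at most $\Delta$ and coefficients of at most $t\Delta$ bits, where $\Delta=2^{N^{O(1)}}$.

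\begin{lemma}\label{lem:verify}
There is a procedure that takes $S$, $k$, $b$, rational $P,Q$ with $r$ columns, and a rational $h$ with $0<h<\mu(PQ^T)$. It either proves that a $k$-regular point of $\cM$ lies within distance $h$ of $PQ^T$, or gives no answer. Its number of arithmetic operations and comparisons is polynomial in $b$ and the input length.

If $X^*$ is $k$-regular and $h$ is bounded away from zero, the procedure succeeds whenever $(P,Q)$ is close enough to balanced factors of $X^*$ and $b$ is large enough.
\end{lemma}

\begin{proof}
The case $\Omega=\emptyset$ is trivial. Otherwise regard pairs of factors as points $w\in\R^N$ with $N=r(m+n)$, and let $w_0=(P,Q)$. Let $g(w)$ list the entries of the product in $\Omega$. Then $g$ is quadratic, $\norm{g'(w)}_2\le\norm w$, and $g'$ is $1$-Lipschitz.

Put $l=k-(m-r)(n-r)$. On factors of full rank, the product map is a submersion onto the matrices of rank $r$. So a point of $\cM$ is $k$-regular if and only if, at its factors, $g'$ has rank $l$ and $\{g=0\}$ is locally an analytic manifold of codimension $l$.

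Let the columns of $J_1,J_2$ be $b$-bit approximations to the leading $l$ left and right singular vectors of $g'(w_0)$, with $\norm{J_i}_2\le1$. Put $\Phi_z(y)=J_1^Tg(w_0+z+J_2y)$. Compute rational bounds $a\ge\norm{\Phi_0'(0)^{-1}}_2$ and $\omega\ge\norm{w_0}+1$, each within a factor of two. Search for $\alpha,\beta\in\{2^{-1},\dots,2^{-b}\}$ with
\begin{equation}\label{eq:newton}
\beta\le\alpha,\qquad8a\alpha\le1,\qquad\omega\alpha\le h,\qquad4a(\norm{g(w_0)}+\omega\beta)\le\alpha .
\end{equation}
Give no answer if any of these steps fails.

For $\norm z<\beta$, the map $y\mapsto y-\Phi_0'(0)^{-1}\Phi_z(y)$ is a $\frac14$-contraction of the ball $\norm y\le\alpha$ into itself. So $\Phi_z$ has a unique zero $y(z)$ there, and $\norm{y(z)}\le\alpha/3$. This zero is nonsingular and analytic in $z$. The errors of Newton's method started at $0$ satisfy $e_{i+1}\le\frac23ae_i^2$. Put
\[
w(z)=w_0+z+J_2y(z),\qquad\varphi(z)=\norm{g(w(z))}^2 .
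\]
The procedure succeeds if $\varphi$ vanishes identically.

This answer is correct. Every zero $w$ of $J_1^Tg$ near $w(0)$ equals $w(z)$ for $z=w-w(0)$. So if $\varphi\equiv0$, then $\{g=0\}$ is defined near $w(0)$ by the $l$ independent equations $J_1^Tg=0$. The product at $w(0)$ is within $\omega\alpha\le h$ of $PQ^T$, so it lies in $\cM$ and is $k$-regular.

Conversely, let $w_0$ approach the compact set of balanced factors of a $k$-regular $X^*$, with $b$ large. Then $a$ stays bounded, and \eqref{eq:newton} can be met. The manifold $\{g=0\}$ is uniformly transversal to the range of $J_2$. For small $z$ it therefore contains a point $w_0+z+J_2y$ with $\norm y\le1/(16a)$. Since $\Phi_z$ is injective on $\norm y\le1/(8a)$, this point is $w(z)$. So $\varphi$ vanishes near $0$, and by analyticity it vanishes identically.

It remains to decide whether $\varphi\equiv0$. The zero set of $\varphi$ is described by
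\[
\norm z^2<\beta^2\ \wedge\ \exists y\ \big(\norm y^2\le\alpha^2\ \wedge\ g(w_0+z+J_2y)=0\big).
\]
If $\varphi\not\equiv0$, this set has empty interior. Each of its points is then a zero of a nonzero integer polynomial of degree at most $\Delta$ with coefficients of at most $t\Delta$ bits, where $t$ is polynomially bounded. Take $\xi=\beta2^{-t\Delta-2}$ and $z_i^*=\xi^{(\Delta+1)^{i-1}}$ for $i=1,\dots,N$. Substituting $z^*$ turns such a polynomial into a polynomial in $\xi$ with the same coefficients, and Cauchy's root bound shows that its value is nonzero. Hence $\varphi\equiv0$ if and only if $\varphi(z^*)=0$.

The single number $\varphi(z^*)$ is also defined by an existential formula, now with coefficients of $2^{\mathrm{poly}}$ bits. By quantifier elimination and Cauchy's bound, it is either zero or at least $2^{-2^{\mathrm{poly}}}$. Repeated squaring computes $z^*$ and this threshold in polynomially many operations. Polynomially many Newton steps then distinguish the two cases.
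\end{proof}

\subsection{The stopping test}\label{sec:test}

\noindent\fbox{\parbox{0.97\textwidth}{\textbf{The Stopping Test.} Given $Y\ne0$ and $b$, do the following for each $r\le\min\{m,n\}$.
\begin{description}
\item[Step 1.] Compute, to precision $2^{-b}$, rational balanced factors $P,Q$ of a rank-$r$ truncation of $Y/f(Y)$. Skip this $r$ unless $f(PQ^T)\ge1/2$ is verified and $\ip A{PQ^T}>0$. Put $X=PQ^T/f(PQ^T)$.
\item[Step 2.] Run through the at most $mn$ nonzero sign matrices $S$ obtained by thresholding $X$, all $k\le mn$, and $\delta=2^{-1},\dots,2^{-b}$. Compute $b$-bit lower bounds $\mu,\nu,\gamma\le1$ as in Proposition~\ref{prop:sound}. Skip the choice unless all three are positive.
\item[Step 3.] Check (i), using an upper bound from \eqref{eq:dual} that is accurate to $2^{-b}$.
\item[Step 4.] Look for a $k$-regular point within $h/2$ of $PQ^T$. For $r\le2$, round $P,Q$ and check the pattern, the distance and the rank of $L$ exactly. For $r\ge3$, use Lemma~\ref{lem:verify}.
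\end{description}
Accept and report $(r,S)$ if Steps 3 and 4 both succeed for some choice.}}

\medskip
Any matrix $Z$ in \eqref{eq:dual} gives a valid upper bound in Step 3. Finding a good one is the dual of another LAROS problem, so the original solver can be reused.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:sound}. For (d), there are polynomially many choices. Singular values, polar factors with $\sigma_r\ge2^{-b}$, and the convex minimum \eqref{eq:dual} can be approximated in polynomial time, the last by the ellipsoid method \cite{GLS}. Step 4 is rational linear algebra for $r\le2$, and is covered by Lemma~\ref{lem:verify} otherwise.

For (b) and (c), normalize $f^\circ(A)=f(Y)=1$. Take $X^*,r,S,k,\rho$ from Proposition~\ref{prop:complete}. Put $\mu_*=\mu(X^*)$, and let $\gamma_*>0$ be the minimum of $1$ and the smallest singular value of $K_{X^*}$. Proposition~\ref{prop:complete}(b) gives $d_{X^*}(Y)\le4\gap(Y)/\rho$. If $\gap(Y)\le\rho/10$, Lemma~\ref{lem:basic}(c) shows that the matrix $X$ of Step 1 satisfies
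\[
\tau:=\norm{X-X^*}\le C\Lambda\Big(\gamma_*^{-1}\sqrt{\gap(Y)/\rho}+2^{-b}\Big).
\]
Suppose that
\begin{equation}\label{eq:acc}
\tau+2^{-b}\le\frac{c\rho^5\gamma_*^2\mu_*^3}{mn\Lambda}.
\end{equation}
Then Step 2 tries the correct $S$ and $k$ together with some $\delta\in[\rho/8,\rho/4]$. By Lemma~\ref{lem:basic}(a) and Proposition~\ref{prop:complete}(c), it finds $\mu\ge\mu_*/2$, $\nu\ge\rho/(2\sqrt{2mn})$ and $\gamma\ge\gamma_*/2$. So $\epsilon$ is at least a fixed multiple of $\rho^5\gamma_*^2\mu_*^2/(mn)$. Since $|\lambda-1|\le2\Lambda\tau$, Proposition~\ref{prop:complete}(b) gives
\[
f^\circ(\lambda A-\delta G_X)\le1-\delta+3\Lambda\tau/\mu_* .
\]
Step 3 therefore succeeds if the constant in \eqref{eq:acc} is small enough.

For $r\ge3$, Step 4 succeeds for small $\tau$ and large $b$, by Proposition~\ref{prop:complete}(a) and Lemma~\ref{lem:verify}. For $r\le2$, the proof of Lemma~\ref{lem:round}(b) applies to the nearly balanced factors with a larger constant. So Step 4 succeeds once $C(m+n)\tau/\mu_*^2\le h$. By Proposition~\ref{prop:two}, this inequality and \eqref{eq:acc} follow from the bound in (c).

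Finally, the set $\{\rho>0\}$ is open. The convex function $f^\circ$ is differentiable almost everywhere, so the solution is unique for almost every $A$. For each of the finitely many patterns, the matrices whose unique solution has that pattern form a semialgebraic set, and its boundary has measure zero. At interior points of these sets, $\rho>0$.
\end{proof}

\section{A Rank-Three Example}\label{sec:example}

Zero patterns in rank three encode incidences between points and lines. This is the source of a similar change of behavior between ranks two and three for sign patterns \cite{BK}. We use the repeated squaring construction of Goodman, Pollack and Sturmfels \cite{GPS}, and the diagonal scalings that appear in \cite{DVW}. What has to be proved is that the resulting LAROS instance is well conditioned.

\begin{proposition}\label{prop:three}
Let $\theta=1$. For each $N\ge2$ there is a real matrix $A$ with $O(N)$ rows and columns such that $\rho(A)\ge N^{-C}$, and the solution has rank three and a nonzero entry of absolute value at most $2^{-2^N}$.
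\end{proposition}

\begin{remark}
Deleting this entry gives a matrix with the wrong support and a doubly exponentially small gap. Our test can accept only if $\mu\le2^{1-2^N}$, so Theorem~\ref{thm:main}(c) fails in rank three. This is a statement about numerical accuracy, and not a complexity lower bound for arbitrary algorithms.
\end{remark}

\begin{proof}
Start from the frame formed by $(0,0)$, $(1,1)$ and the points at infinity of the two axes. Construct the lines $x=0$, $x=1$, $y=0$, $y=1$, $y=x$. Then construct the points $(1,0)$ and $(0,1)$, the line $x+y=1$, and the point $(a_0,a_0)$ with $a_0=1/2$. For $t=0,\dots,N-1$ and $a=a_t$, construct in order
\[
x=a,\quad y=a,\quad(1,a),\quad y=ax,\quad(a,a^2),\quad y=a^2,\quad(a^2,a^2),
\]
and put $a_{t+1}=a^2$. Represent the points and the lines by unit vectors in $\R^3$, forming the rows of $P$ and $Q$. Each new element is the join or meet of two earlier ones, whose vectors are uniformly independent for $a\in[0,1/2]$.

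Put $X=PQ^T/f(PQ^T)$, $S=\sgn X$ and $A=G_X$. Then $X$ is a solution for $A$, and $f^\circ(A)=1$. We have $1\le f(PQ^T)=O(N^2)$ and $\sigma_3(PQ^T)\ge c$. The entry for the point $(a_N,a_N)$ and the line $y=0$ is nonzero and at most $a_N=2^{-2^N}$ in absolute value.

Let $\cT_X=\{D_1X+XD_2:D_1,D_2\text{ diagonal}\}\subset\ker L_X$. We claim that
\begin{equation}\label{eq:rigid}
\operatorname{dist}(H,\cT_X)\le N^{O(1)}\norm{L_XH},\qquad\norm H\le N^{O(1)}\norm{K_XH}.
\end{equation}
Consider the linear map that sends $B\in\R^{3\times3}$ to the four classes $pB$ modulo $\R p$, where $p$ runs over the frame. Its kernel consists of the scalar matrices, so it is onto.

For the first bound put $e=\norm{L_XH}$, and write $H-H_\perp=\dot PQ^T+P\dot Q^T$. The entries of this matrix in $\Omega$ are $O(e)$. Replacing $(\dot P,\dot Q)$ by $(\dot P+PB,\dot Q-QB^T)$, we make the velocities of the frame radial. Subtracting an element of $\cT_X$ then removes all radial components, so the frame is at rest. The two incidences defining a new element determine its velocity from those of its parents, up to $O(e)$. Hence the initial elements have velocity $O(e)$.

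The point $(a_t,a_t)$ lies on $y=x$, so its affine velocity is $(\xi_t,\xi_t)+O(e)$ for some $\xi_t$. Up to $O(e)$, the seven velocities in round $t$ are those caused by changing $a$ at the rate $\xi_t$. In particular $\xi_{t+1}=2a_t\xi_t+O(e)$. Since $2a_t\le1$, all velocities are $O(Ne)$. This proves the first bound.

For the second put $e=\norm{K_XH}$, and write $H_\sym=PBQ^T$. Each frame point $p$ lies on two of the first five lines, so $pB$ is within $O(e)$ of $\R p$. Hence $B$ is within $O(e)$ of a scalar matrix, and $H$ is within $N^{O(1)}e$ of a multiple of $X$. The inequality $|\ip{G_X}H|\le e$ bounds this multiple. This proves \eqref{eq:rigid}.

Now let $f^\circ(A')=1$ and $f^\circ(A'-A)\le s=N^{-C}$ with $C$ large. Let $Y$ be any solution for $A'$. Then $d_X(Y)=\ip{A'-A}Y\le s$. By Lemma~\ref{lem:basic}(c) and \eqref{eq:rigid}, $\norm{Y-X}\le N^{O(1)}\sqrt s$. Let $X'=D_1XD_2\in\cM$ be nearest to $Y$ among the diagonal scalings with factors in $[1/2,2]$ and $(D_1)_{11}=1$.

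The entries of $PQ^T$ of absolute value at least $c$ form a connected bipartite graph of bounded diameter. Indeed, this holds for the frame and the first five lines, and each of these two families spans $\R^3$. Since $\norm{X'-X}\le2\norm{Y-X}$, all scaling factors are within $N^{O(1)}\sqrt s$ of $1$. So the bounds on the factors are inactive, and $D=Y-X'$ is orthogonal to $\cT_{X'}$.

We have $\cT_{X'}\subset\ker L_{X'}$ and $\dim\cT_{X'}=\dim\cT_X$. So \eqref{eq:rigid} and Lemma~\ref{lem:basic}(a) give $\norm{L_{X'}D}\ge N^{-O(1)}\norm D$. By optimality of $Y$ and convexity,
\[
0\ge f'(X';D)-\ip{A'}D\ge\norm{L_{X'}D}-\norm{G_{X'}-A'}\norm D\ge\big(N^{-O(1)}-N^{O(1)}\sqrt s\big)\norm D .
\]
Thus $D=0$ and $Y\in\cM$. Lemma~\ref{lem:basic}(d) gives uniqueness. Normalizing a perturbed matrix at most doubles its distance from $A$, so $\rho(A)\ge s/2$.
\end{proof}

\end{document}
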